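# SHARP COERCIVITY CONDITIONS FOR VECTOR KY FAN INEQUALITIES IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Peng proved that a weakly cone upper semicontinuous, cone quasiconvex vector Ky Fan inequality in a reflexive Banach space is solvable if it is coercive on all large spheres. This paper studies how many of these spheres are needed. In every infinite dimensional reflexive Banach space, unsolvable problems are constructed which show that no unbounded sequence of spheres can be left out. In Hilbert spaces ($p=2$) and in $\ell_p$, $1<p<\infty$, coercivity on a shell $a<\|x\|<b$ enclosing a feasible point gives a point of norm at most $a$ which solves the problem on the open ball of radius $b^p/a^{p-1}$. In infinite dimensions this radius is best possible. As applications, the sets of radii on which coercivity guarantees a solution are completely determined for Hilbert spaces, $\ell_p$, and $L_p[0,1]$.

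**Keywords** Coercivity, counterexample, reflexive Banach space, solvability, vector Ky Fan inequalities.

## 1 Introduction and Preliminaries

The inequality of Fan [1], also called the equilibrium problem [2], needs a coercivity condition when its domain is not compact. Such conditions were given by Brézis, Nirenberg, and Stampacchia [3], and later by Bianchi and Pini [4], Iusem, Kassay, and Sosa [5], and Konnov and Dyabilkin [6], among others. For vector-valued functions on a reflexive Banach space, Yu and Peng [7, Theorem 2.6 and Lemma 2.9] obtained a solution when every point outside some ball is improved upon by a point of no larger norm. László [8] proved related theorems under convexity assumptions.

If the function is convex in its second variable and vanishes on the diagonal, coercivity on a single sphere is known to be enough, because an interior solution on a ball is a global solution. See the proof of [8, Theorem 3.5], and [9, Proposition 3.2] for a semistrictly quasiconvex version in $R^n$. This argument is unavailable under the hypotheses of [7], and we know of no earlier result deciding which spheres are needed there. In this paper, we show that in infinite dimensions no unbounded family of spheres can be omitted from the condition of [7] (Theorem 2.7). We also find exactly what coercivity on one shell yields in Hilbert spaces and $\ell_p$ (Theorems 2.2 and 2.4). In Section 3 these results lead to classifications which depend on the geometry of the norm.

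Throughout, $H\ne\{0\}$ is a Hausdorff topological vector space, and $C\subset H$ is a closed, convex, pointed cone with $\mathrm{int}C\neq\emptyset$. Further, $E\ne\{0\}$ is a real reflexive Banach space, $B_r=\{x\in E:\|x\|\le r\}$, the set $X\subset E$ is nonempty, closed, and convex, and $1<p<\infty$. A *norming functional* of $x\ne0$ is a $j\in E^*$ with $\|j\|=1$ and $j(x)=\|x\|$. Weak convergence is written $\rightharpoonup$. For $\phi:X\times X\to H$, the vector Ky Fan inequality (VKFI) asks for $x^*\in X$ with

$$\phi(x^*,y)\notin-\mathrm{int}C,\quad\forall y\in X.$$

Put $P(x)=\{y\in X:\phi(x,y)\in-\mathrm{int}C\}$ and $P^{-1}(y)=\{x\in X:y\in P(x)\}$. Then $x^*$ is a solution exactly when $P(x^*)=\emptyset$.

**Definition 1.1** We call $\phi$ *admissible* if it satisfies the following hypotheses of [7, Theorem 2.6]:

(i) $\phi(y,y)\notin-\mathrm{int}C$ for all $y\in X$;

(ii) each $\phi(\cdot,y)$ is weakly $C$-upper semicontinuous, i.e., for every $x$ and every neighborhood $V$ of $0$ in $H$, we have $\phi(x',y)\in\phi(x,y)+V-C$ for all $x'$ in a weak neighborhood of $x$;

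(iii) each $\phi(x,\cdot)$ is $C$-quasiconvex, i.e., $\{y:\phi(x,y)\in z-C\}$ is convex for every $z\in H$.

When $H=R$ and $C=[0,\infty)$, we call $\phi$ a *real admissible* function.

**Definition 1.2** We call $\phi$ *coercive at* $x$ if some $y\in P(x)$ has $\|y\|\le\|x\|$, and *strictly coercive at* $x$ if some $y\in P(x)$ has $\|y\|<\|x\|$.

With its center translated to $0$, the condition of [7] is coercivity at every $x\in X$ with $\|x\|>\rho$, for some $\rho$.

**Lemma 1.3** (see [7, Lemmas 1.5 and 1.7]) *If $\phi$ is admissible, then $P(x)$ is convex, $x\notin P(x)$, and $P^{-1}(y)$ is weakly open in $X$. Consequently, if $\{x_n\}\subset X$ is bounded and $P(x_n)\cap B_n=\emptyset$ for all $n$, then every weak cluster point of $\{x_n\}$ is a solution.*

By the next lemma, it is enough to construct real examples on separable spaces. In particular, all our counterexamples exist for every pair $(H,C)$.

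**Lemma 1.4** 1) *If $\phi$ is real admissible and $c_0\in\mathrm{int}C$, then $\phi c_0$ is admissible and has the same sets $P(x)$.*

2) *Let $E_0$ be a closed subspace of $E$. A real admissible $\phi:E_0\times E_0\to[-1,0]$ extends to a real admissible function on $E\times E$ with $P(x)$ unchanged for $x\in E_0$ and $P(x)=E_0$ for $x\notin E_0$. In particular, the extension is strictly coercive outside $E_0$.*

*Proof* 1) We have $tc_0\in-\mathrm{int}C$ if and only if $t<0$. Also, $t\le t'$ implies $tc_0\in t'c_0-C$. Conditions (i)–(iii) follow.

2) Put $\phi(x,y)=0$ if $y\notin E_0$, and $\phi(x,y)=-1$ if $x\notin E_0$, $y\in E_0$. Condition (i) is clear. Condition (ii) holds because $E_0$ is weakly closed and $\phi\ge-1$. Each sublevel set of $\phi(x,\cdot)$ is either $E$ or a convex subset of $E_0$, which gives (iii). ∎

## 2 Solvability and Unsolvability of VKFIs Coercive on Shells

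The first lemma combines Browder's selection argument [10] with the classical Leray–Schauder boundary condition (see [11]).

**Lemma 2.1** *Let $\phi$ be admissible, let $x_0\in X$ with $\|x_0\|<r$, and put $K=X\cap B_r$. For each $y\in X$, let $O(y)\subset K\cap P^{-1}(y)$ be weakly open in $K$. Suppose that $j(y)\le r$ whenever $j$ is a norming functional of a point of $O(y)$ of norm $r$. Then the sets $O(y)$ do not cover $K$.*

*Proof* Otherwise, finitely many sets $O(y_1),\dots,O(y_n)$ cover the weakly compact set $K$. Take a subordinate weakly continuous partition of unity $\{\lambda_i\}$ and put $f(x)=\sum\lambda_i(x)y_i$. Then $f(x)\in P(x)$, so $f(x)\ne x$.

Let $\pi(y)$ be the point of $[x_0,y]\cap B_r$ farthest from $x_0$. The continuous map $\pi\circ f$ sends $B_r\cap\mathrm{co}\{x_0,y_1,\dots,y_n\}$ into itself, so it has a fixed point $x$ by Brouwer's theorem. Since $f(x)\neq x$, we have $\|x\|=r$ and $f(x)=x+t(x-x_0)$ with $t>0$. A norming functional $j$ of $x$ then satisfies $j(f(x))>r$. But $j(y_i)\le r$ whenever $\lambda_i(x)>0$, a contradiction. ∎

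**Theorem 2.2** *Let $E$ be a Hilbert space (with $p=2$) or $\ell_p$. Let $0<a<b$ and $X\cap B_a\ne\emptyset$. If $\phi$ is admissible and coercive at each $x\in X$ with $a<\|x\|<b$, then there exists $x^*\in X\cap B_a$ such that*

$$\phi(x^*,y)\notin-\mathrm{int}C\quad\text{for all }y\in X\text{ with }\|y\|<b^p/a^{p-1}.$$

*Proof* Put $Jx=x$ in a Hilbert space and $Jx=(|x_n|^{p-1}\mathrm{sgn}\,x_n)_n$ in $\ell_p$. The only norming functional of $x\neq0$ is $Jx/\|x\|^{p-1}$. Each function $x\mapsto\langle Jx,y\rangle$ is weakly continuous on bounded sets; in $\ell_p$, this follows by approximating $y$ by finitely supported vectors.

Suppose that the conclusion fails. By weak compactness, $X\cap B_a$ is covered by finitely many sets $P^{-1}(y_i)$ with $a^{p-1}\|y_i\|<b^p$. Choose $r\in(a,b)$ with $a^{p-1}\|y_i\|<r^p$ for all $i$. Let $K=X\cap B_r$ and

$$O(y)=\begin{cases}K\cap P^{-1}(y),&\|y\|\le r,\\ \{x\in K\cap P^{-1}(y):\langle Jx,y\rangle<r^p\},&\|y\|>r.\end{cases}$$

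These sets satisfy the hypotheses of Lemma 2.1. The sets $O(y_i)$ cover $X\cap B_a$. By coercivity, the sets $O(y)$ with $\|y\|\le r$ cover the rest of $K$. This contradicts Lemma 2.1. ∎

Solving the problem on balls, as in [7], gives only the radius $b$ in place of $b^p/a^{p-1}$.

We turn to the counterexamples. Many of them can be given either one of the following additional properties:

(R1) $\phi$ takes values in $[-1,0]$, vanishes on the diagonal, and is jointly continuous on $(E,\text{weak})\times(E,\text{norm})$;

(R2) each $\phi(x,\cdot)$ is convex and Lipschitz.

All the examples come from the next lemma. The idea is to confine the failure of coercivity to arcs which lie on the outer sphere of a shell and converge weakly to a point of its inner sphere.

**Lemma 2.3** *Let $E$ be separable, and let $e\in E$, $e^*\in E^*$ satisfy $\|e\|=\|e^*\|=e^*(e)=1$. Let $G$ be a union of disjoint intervals $(a_k,b_k)$, $0\le a_k<b_k<\infty$, such that each compact subset of $(0,\infty)$ meets only finitely many of them. Suppose that $\delta\ge0$, a norm continuous $z:G\to\ker e^*$, and a continuous $m:R\to[0,\infty)$ satisfy the following conditions:*

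(a) *$\|se+z(s)\|=b_k$ for $s\in(a_k,b_k)$, and $z(s)\rightharpoonup0$ as $s\downarrow a_k$;*

(b) *$m(s)>s+\delta$ for all $s$; and*

(c) *for $s\in(a_k,b_k)$ and $\theta\in[0,1]$, the point $se+\theta z(s)$ has a norming functional $j$ with $m(s)j(e)>b_k+\delta$.*

*Then*

1) *there is a real admissible $\phi:E\times E\to[-1,0]$ which has no solution and is strictly coercive at every $x$ with $\|x\|\in G$; and*

2) *if $\delta>0$, there are real admissible $\phi_1,\phi_2$ on $E\times E$ satisfying* (R1), (R2) *respectively, which are strictly coercive at every such $x$ and satisfy $\phi_i(x,m(e^*(x))e)=-1$ for all $x\in E$.*

*Proof* **Step 1.** Put

$$Z=\{x:e^*(x)=\|x\|,\ \|x\|\notin G\}\cup\{se+z(s):s\in G\},$$
$$W=\{se+\theta z(s):s\in G,\ 0\le\theta<1\}.$$

The endpoints $a_k,b_k$ are not in $G$, so no point of $Z$ has its norm in $G$. Also $0\in Z$. By (a), $z(s)\ne0$, whence $W\cap Z=\emptyset$. By convexity,

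$$\|se+\theta z(s)\|\le b_k\qquad(a_k<s<b_k,\ 0\le\theta\le1).\tag{1}$$

We claim that $Z$ and $Z\cup W$ are weakly closed. The first set in the definition of $Z$ is weakly closed, since it equals $\{x:\|x\|\le e^*(x),\ e^*(x)\notin G\}$. Now let a net $s_ie+\theta_iz(s_i)$, with $s_i\in G$ and $\theta_i\in[0,1]$, converge weakly to $x$. Then $s_i\to s:=e^*(x)$, and we may assume $\theta_i\to\theta$. If the $s_i$ lie in one interval $(a_k,b_k)$ along a subnet, there are three cases:

- if $a_k<s<b_k$, then $x=se+\theta z(s)$;
- if $s=a_k$, then $x=a_ke\in Z$ by (a);
- if $s=b_k$, then $\|x\|\le b_k=e^*(x)$ by (1), so $x\in Z$.

Otherwise the net $\{s_i\}$ eventually leaves each interval, and so $s=0$. Any $\eta>0$ belongs to at most one interval, so eventually $s_i$ lies in an interval with $b_k\le\eta$. By (1), $\|x\|\le\eta$, and hence $x=0$. This proves the claim for $Z\cup W$. Taking all $\theta_i=1$ proves it for $Z$.

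**Step 2.** Give $U=E\setminus Z$ the weak topology. It is regular, and it is Lindelöf because $E$ is separable. Hence it is paracompact and normal. From now on, $s$ stands for $e^*(x)$.

The sets $W$ and $W_0=\{x\in U:s\notin G\}$ are disjoint and closed in $U$. Choose a continuous $\kappa:U\to[0,1]$ which equals $1$ on $W$ and $0$ on a neighborhood of $W_0$. Define

$$w(x)=\begin{cases}e+\kappa(x)z(s)/s,&s\in G,\\ e,&s\notin G,\end{cases}\qquad \nu(x)=\frac{w(x)}{\|w(x)\|}.$$

Then $e^*(w(x))=1$, and $\nu$ is continuous from $U$ to the norm topology. Moreover,

$$x\ne\|x\|\nu(x)\qquad(x\in U).\tag{2}$$

Indeed, equality would give $s>0$ and $x=sw(x)$. If $s\notin G$, then $x=se\in Z$. If $s\in G$, then $x=se+\kappa(x)z(s)\in(Z\cup W)\cap U=W$. Thus $\kappa(x)=1$, and again $x\in Z$. Both cases contradict $x\in U$.

**Step 3.** For $x\in U$, let $T(x)$ be the convex set of all $g\in E^*$ such that

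$$g(e)>0,\quad g(\nu(x))>0,\quad g(m(s)e-x)>\delta\|g\|,\quad g(x)<\|x\|\,g(\nu(x)).\tag{3}$$

We show that $T(x)\neq\emptyset$. It suffices to satisfy (3) with $\le$ in the last inequality. For then, by (2), we can add a small functional which is positive at $\|x\|\nu(x)-x$.

If $\|x\|\ge s\|w(x)\|$, then $g=e^*$ works by (b). If $\|x\|<s\|w(x)\|$, then $w(x)\ne e$, so $s\in G$. In this case let $j$ be the norming functional of $sw(x)$ given by (c). We have $j(e)>0$, $j(\nu(x))=1$, and $j(x)\le\|x\|<b_k$ by (1). Thus $g=j$ works.

For fixed $g$, the set $\{x\in U:g\in T(x)\}$ is open in $U$, because $\nu$ is continuous and the norm is weakly lower semicontinuous. A locally finite partition of unity therefore gives a selection $S_x=\sum\lambda_i(x)g_i\in T(x)$. Put

$$h(x,y)=\frac{S_x(y-x)}{S_x(m(s)e-x)}\qquad(x\in U,\ y\in E).$$

Since the sum is locally finite, $h$ is continuous on $U\times(E,\text{norm})$. It is affine in $y$, and

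$$h(x,x)=0,\qquad h(x,m(s)e)=1,\qquad h(x,te)>0\ \text{ for }t>m(s).\tag{4}$$

Take $y=t\|x\|\nu(x)$ with $t<1$ close to $1$. The last inequality in (3) shows that

$$\text{for each }x\in U\text{ there is }y\text{ with }\|y\|<\|x\|\text{ and }h(x,y)>0.\tag{5}$$

**Step 4.** Let $\phi(x,y)=-1$ if $x\in U$ and $h(x,y)>0$, or if $y=te$ with $t>m(s)$. Let $\phi(x,y)=0$ otherwise. Each set $\{x:\phi(x,y)=-1\}$ is weakly open.

For $x\in U$, (4) shows that $P(x)$ is the half-space $\{y:h(x,y)>0\}$, which does not contain $x$. For $x\in Z$, it is the ray $\{te:t>m(s)\}$, which does not contain $x$ by (b). Thus $\phi$ is admissible and has no solution. By (5), it is strictly coercive on $U$, and $U$ contains every $x$ with $\|x\|\in G$. This proves 1).

Now let $\delta>0$ and put $q(x,y)=\|y-m(s)e\|/\delta$. By (b), $q(x,x)>1$. By (3), $h(x,\cdot)$ is $1/\delta$-Lipschitz, so $h\ge1-q$ on $U\times E$. The weakly open Lindelöf set $U$ is a countable union of cozero sets. Hence there is a weakly continuous $d:E\to[0,1]$ whose zero set is $Z$. Define

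$$\phi_1=-\max\big\{d(x)\min\{1,2h^+\},\ (1-2q)^+\big\},\qquad \phi_2=\begin{cases}-h,&x\in U,\\ q-1,&x\in Z,\end{cases}$$

where the first entry of the maximum is $0$ for $x\in Z$. Both functions equal $-1$ at $(x,m(s)e)$, and both are strictly coercive on $U$ by (5).

The function $\phi_1$ vanishes on the diagonal. It is jointly continuous, since $d$ vanishes on $Z$ and the factor multiplying it is bounded. Let $\tau\ge0$. If $\tau\ge d(x)$, the set $\{y:\phi_1(x,y)<-\tau\}$ is the possibly empty ball $\{y:2q<1-\tau\}$. If $\tau<d(x)$, it is the half-space $\{y:2h>\tau/d(x)\}$, because $2h>1$ on that ball. Hence $\phi_1(x,\cdot)$ is quasiconvex.

The function $\phi_2$ satisfies (R2) and $\phi_2(x,x)\ge0$. It is weakly continuous in $x$ on $U$. It is weakly upper semicontinuous in $x$ at points of $Z$, since $\phi_2\le q-1$ everywhere, with equality for $x\in Z$. This proves 2). ∎

**Theorem 2.4** *Let $E$ be an infinite dimensional Hilbert space (with $p=2$) or $\ell_p$. Let $0<a<b$ and $M>b^p/a^{p-1}$. Then there are a real admissible $\phi$ on $E\times E$ and a point $y_0$ with $\|y_0\|=M$ such that*

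1) *$\phi$ is strictly coercive at each $x$ with $a<\|x\|<b$; and*

2) *$\phi$ has no solution, and $\phi(x,y_0)<0$ for every $x\in B_b$.*

*Thus the radius in Theorem 2.2 cannot be increased. If $E$ is separable, $\phi$ can be chosen to satisfy either* (R1) *or* (R2).

*Proof* By Lemma 1.4, it suffices to construct both versions in $\ell_p$. Let $\{e_n\}$ be the unit vector basis, $e=e_1$, and $e^*$ the first coordinate functional. Let $u(t)$, $t\ge0$, be the normalized polygonal path through $e_2,e_3,\dots$, with $u(n)=e_{n+2}$. Then $u(t)\rightharpoonup0$ as $t\to\infty$. On $G=(a,b)$ put

$$z(s)=(b^p-s^p)^{1/p}\,u\big(1/(s-a)\big).\tag{6}$$

Condition (a) holds. The norming functional $j$ of $\zeta=se+\theta z(s)$, $0\le\theta\le1$, satisfies

$$j(e)=(s/\|\zeta\|)^{p-1}\ge(a/b)^{p-1}.\tag{7}$$

Hence (b) and (c) hold with $m(s)=M+(s-b)^+$ and $0<\delta<M(a/b)^{p-1}-b$. Apply Lemma 2.3 2) and take $y_0=Me$. ∎

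**Remark 2.5** In a Hilbert space, the optimal radius $b^2/a$ is obtained by inverting the inner sphere of the shell in the outer one.

For an arbitrary norm, it is harder to find arcs satisfying (c). We obtain them from an ordinal derivation modeled on that of Szlenk [12].

**Lemma 2.6** *If $E$ is infinite dimensional, there is a unit vector $e$ with the following property. For every $\beta>1$, there are $c>0$ and a bounded, norm continuous $\gamma:[0,\infty)\to E$ such that $\gamma(t)\rightharpoonup0$ as $t\to\infty$ and*

$$\|e+\gamma(t)\|\ge\beta,\qquad\|e+\gamma(t)\|\ge\|\gamma(t)\|+c\qquad(t\ge0).$$

*Proof* Take a normalized basic sequence $\{u_n\}$ (see [13]). The closed spans of its tails have intersection $\{0\}$. By reflexivity, a bounded net which eventually lies in each of these spans is weakly null. In particular, $u_n\rightharpoonup0$. Fix a free ultrafilter $\mathcal U$ on the positive integers. "For almost all $n$" will mean for all $n$ in some member of $\mathcal U$.

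**Step 1.** For a bounded, closed, convex set $A$, put

$$A'=\{v:\lim\nolimits_{\mathcal U}\mathrm{dist}(v+u_n,A)=0\},\qquad\emptyset'=\emptyset.$$

For $A\ne\emptyset$, the functions $v\mapsto\mathrm{dist}(v+u_n,A)$ are convex and $1$-Lipschitz, so they converge along $\mathcal U$ uniformly on norm compact sets. Also, $A$ is weakly closed. It follows that $A'$ is a closed convex subset of $A$, and that, for any norm compact $\Sigma$:

(F1) $\lim_{\mathcal U}\mathrm{dist}(v+u_n,A)\le\mathrm{dist}(v,A')$ for all $v$;

(F2) if $\Sigma$ misses $A'$, then $\Sigma+u_n$ misses $A$ for almost all $n$;

(F3) if $\Sigma$ misses $A$, then $\Sigma+[0,u_n]$ misses $A$ for all large $n$.

Put $B_L^0=B_L$ and $B_L^{\alpha+1}=(B_L^\alpha)'$, and take intersections at limit ordinals. These sets decrease with $\alpha$ and increase with $L$.

They are eventually empty. Otherwise they stabilize at a bounded set $A=A'$ containing some point $v$. By (F1), we can choose $n_1<n_2<\cdots$ inductively so that $\mathrm{dist}(v+\sum_{i\in F}u_{n_i},A)<1$ for every finite $F$. Then $\sum_i|g(u_{n_i})|<\infty$ for all $g\in E^*$. By reflexivity, every subseries of $\sum u_{n_i}$ converges weakly. By the Orlicz–Pettis theorem [13], such a series converges in norm, contrary to $\|u_n\|=1$.

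**Step 2.** Let $o(L)$ be the largest ordinal $\alpha$ with $0\in B_L^\alpha$. It is nondecreasing in $L$. Fix an integer $N\ge1$. Choose $L'$ minimizing $o$ on $(N,\infty)$, and choose $L\in(N,L')$. Then $o(L)=o(L')$.

By (F2), some $u_n$ is not in $B_{L'}^{o(L')}$. Since $u_n\in B_{L'}$, there is a largest $\alpha$ with $u_n\in B_{L'}^\alpha$, and $\alpha<o(L')=o(L)$. By (F2) again, $u_n+u_{n'}\notin B_{L'}^\alpha$ for some $n'$. Separating this point from $B_{L'}^\alpha$, we obtain $g_N\in E^*$ such that

$$\|g_N\|=1,\qquad g_N\le2\ \text{ on }B_{L'}^\alpha,\qquad 0\in B_L^{\alpha+1}.\tag{8}$$

**Step 3.** Let $g_N(x)>2$ and $\varepsilon=(L'-L)/2$. We construct a weakly null path $\gamma$ with

$$\|\gamma(t)\|\le L+\varepsilon,\qquad\|x+\gamma(t)\|>L'.\tag{9}$$

Call a segment $\Sigma$ *good* if, for some ordinal $\sigma$, the set $x+\Sigma$ misses $B_{L'}^\sigma$ and $\mathrm{dist}(v,B_L^\sigma)<\varepsilon$ for all $v\in\Sigma$. The least such $\sigma$ is its *rank*. A good segment lies in $B_{L+\varepsilon}$. By compactness, its rank is zero or a successor. If the rank is positive, then (F1), applied to the endpoints, and (F2) show that $\Sigma+u_n$ is good and of smaller rank for almost all $n$. By (8), (F1), and (F3), the segment $[0,u_n]$ is good for almost all $n$.

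We choose a subsequence $v_k=u_{n_k}$ inductively. Write

$$s_{i,k}=v_i+\cdots+v_k,\qquad s_{i+1,i}=0,\qquad\Sigma_{i,k}=[s_{i,k},s_{i+1,k}]\qquad(i\le k).$$

Thus $\Sigma_{k,k}=[0,v_k]$, and $\Sigma_{i,k}=\Sigma_{i,k-1}+v_k$ for $i<k$. At stage $k$, require that $\Sigma_{k,k}$ be good and that, for each $i<k$:

- if $x+\Sigma_{i,k-1}$ misses $B_{L'}$, then so does $x+\Sigma_{i,k-1}+[0,v_k]$;
- otherwise, $\Sigma_{i,k}$ is good and has smaller rank than $\Sigma_{i,k-1}$.

In the second case, $\Sigma_{i,k-1}$ is good by induction and has positive rank. Each of these finitely many requirements therefore holds for almost all $n_k$, and the choice is possible.

Ranks cannot decrease forever. Hence, for each $i$, there is a first $k(i)\ge i$ such that $x+\Sigma_{i,k(i)}$ misses $B_{L'}$. We have

$$\Sigma_{i,k}\subset B_{L+\varepsilon}\qquad(i\le k\le k(i)),\tag{10}$$
$$(x+\Sigma_{i,k}+[0,v_{k+1}])\cap B_{L'}=\emptyset\qquad(k\ge k(i)).\tag{11}$$

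On $[i-1,i]$, let $\gamma$ first run along $\Sigma_{i,k(i)}$ from $s_{i,k(i)}$ to $s_{i+1,k(i)}$. Then let it follow the polygon with vertices $s_{i+1,k}$, where $k$ moves up or down by unit steps from $k(i)$ to $k(i+1)$.

The first segment satisfies (9) by (10) and (11). Each vertex of the polygon has $k\le\max\{k(i),k(i+1)\}$, so it lies in $B_{L+\varepsilon}$ by (10) for $i$ or $i+1$. Each edge is $s_{i+1,k}+[0,v_{k+1}]$ with $k\ge\min\{k(i),k(i+1)\}$, so (11) for $i$ or $i+1$ applies to it. This proves (9). Finally, $\gamma(t)\in\mathrm{span}\{v_l:l\ge i\}$ for $t\ge i-1$, so $\gamma(t)\rightharpoonup0$.

**Step 4.** Since $\|Ng_N\|\to\infty$, the uniform boundedness principle gives a unit vector $e$ with $\sup_NN|g_N(e)|=\infty$. Given $\beta$, choose $N$ such that $\lambda=g_N(e)/3$ satisfies $N|\lambda|\ge\beta$. Apply Step 3 to $x=e/\lambda$. By (9), the path $\lambda\gamma$ has the required properties with $c=|\lambda|\varepsilon$. ∎

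**Theorem 2.7** *Let $E$ be any infinite dimensional reflexive Banach space, and let $0<r_1<r_2<\cdots$ with $r_k\to\infty$. Then there is a real admissible $\phi$ on $E\times E$ such that*

1) *$\phi$ is strictly coercive at every $x$ with $\|x\|>r_1$ and $\|x\|\notin\{r_2,r_3,\dots\}$; and*

2) *$\phi$ has no solution.*

*If $E$ is separable, $\phi$ can be chosen to satisfy either* (R1) *or* (R2).

*Proof* By Lemma 1.4, we may assume that $E$ is separable. Take $e$ from Lemma 2.6 and a norming functional $e^*$ of $e$. For each $k$, let $\gamma_k$ be the path for $\beta=1+r_{k+1}/r_k$. Since $e^*(\gamma_k(t))\to0$, we may subtract $e^*(\gamma_k(t))e$ and discard an initial part of the path. We obtain, with some $c_k>0$,

$$\gamma_k(t)\in\ker e^*,\qquad\|e+\gamma_k(t)\|>r_{k+1}/r_k,\qquad\|e+\gamma_k(t)\|\ge\|\gamma_k(t)\|+c_k.$$

Let $G=\bigcup_k(r_k,r_{k+1})$. For $s\in(r_k,r_{k+1})$, put $v=\gamma_k(1/(s-r_k))$. The convex function $\theta\mapsto\|e+\theta v\|$ is less than $r_{k+1}/s$ at $0$ and greater than $r_{k+1}/s$ at $1$. It therefore takes this value at a unique $\theta(s)\in(0,1)$, which depends continuously on $s$. Then $z(s)=s\theta(s)v$ satisfies (a).

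If $j$ is a norming functional of $e+\theta v$ with $0\le\theta\le1$, then

$$j(e)\ge\|e+\theta v\|-\theta\|v\|\ge\|e+v\|-\|v\|\ge c_k.$$

Choose a continuous $m\ge0$ with $m(s)>s+1$ everywhere and $m(s)>(r_{k+1}+1)/c_k$ on $(r_k,r_{k+1})$. Then (b) and (c) hold with $\delta=1$, and Lemma 2.3 applies. ∎

**Remark 2.8** Theorem 2.7 of [7] assumes $C$-convexity in $y$. It asks that each $x$ of large norm admit a $y$ with $\|y\|<\|x\|$ and $\phi(x,y)\in-C$. Our (R2) examples, multiplied by $c_0\in\mathrm{int}C$, show that in separable infinite dimensional spaces this condition also cannot be dropped on any unbounded sequence of spheres. Moreover, the one-sphere argument recalled in Section 1 needs both convexity and a zero diagonal, since (R2) retains the first and (R1) the second. Vector variational inequalities have both properties, so our counterexamples are not of that form.

## 3 Applications to Sufficient Sets of Radii

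Call $\Lambda\subset(0,\infty)$ *sufficient for* $E$ if the following holds: whenever $X\subset E$ is closed and convex, $0\in X$, and $\phi:X\times X\to H$ is admissible and coercive at each $x\in X$ with $\|x\|\in\Lambda$, the VKFI has a solution.

By [7, Theorem 2.6 and Lemma 2.9], every set containing a half-line $(\rho,\infty)$ is sufficient. Indeed, the problems on $X\cap B_n$ have solutions by [7, Theorem 2.2], these solutions lie in $B_\rho$, and Lemma 1.3 applies.

Part 1) of the next theorem is a direct consequence of the classical boundary argument and is included for comparison.

**Theorem 3.1** 1) *If $\dim E<\infty$, every nonempty $\Lambda$ is sufficient.*

2) *If $\dim E=\infty$ and $\Lambda$ is bounded away from $0$, then $\Lambda$ is sufficient if and only if it contains a half-line.*

*Proof* 1) Let $r\in\Lambda$ and $K=X\cap B_r$. Put $O(y)=K\cap P^{-1}(y)$ if $\|y\|\le r$, and $O(y)=\{x\in P^{-1}(y):\|x\|<r\}$ otherwise. Since $\dim E<\infty$, these sets are weakly open in $K$. If there were no solution, they would cover $K$, contrary to Lemma 2.1.

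2) If $\Lambda$ contains no half-line, choose $r_k\uparrow\infty$ outside $\Lambda$ with $0<r_1<\inf\Lambda$, and apply Theorem 2.7. ∎

Small radii can compensate for missing large ones, and whether they do depends on the norm.

**Theorem 3.2** *Let $E$ be an infinite dimensional Hilbert space (with $p=2$) or $\ell_p$. With the convention $\sup\emptyset=0$, put*

$$D(\rho)=\sup\{b^p/a^{p-1}:\ 0<a\le\rho,\ a<b<\infty,\ (a,b)\subset\Lambda\}.$$

*Then $\Lambda$ is sufficient if and only if $D(\rho)=\infty$ for some $\rho>0$.*

*Proof* If $D(\rho)=\infty$, Theorem 2.2 gives $x_n\in X\cap B_\rho$ with $P(x_n)\cap B_n=\emptyset$ for each $n$. By Lemma 1.3, there is a solution.

Suppose that every $D(\rho)$ is finite. By Lemma 1.4, we may take $E=\ell_p$. The set $\Lambda$ contains no half-line, so there are $0<r_0<r_1<\cdots$ outside $\Lambda$ with $r_k\to\infty$. Fix $D>\max\{D(r_0),r_0\}$.

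We define $r_k$ for $k<0$ recursively. Given $r_{k+1}\le r_0$, let $b=r_{k+1}/2$ and define $a$ by $b^p/a^{p-1}=D$. Then $a<b$, since $b<D$. Also $(a,b)\not\subset\Lambda$, since $D>D(r_0)$. Choose $r_k\in(a,b)\setminus\Lambda$. We obtain $r_k\to0$ as $k\to-\infty$, and

$$r_{k+1}^p/r_k^{p-1}<2^pD\qquad(k<0).$$

This bound allows us to choose a continuous $m:R\to[0,\infty)$ with $m(s)>s$ everywhere and $m(s)>r_{k+1}^p/r_k^{p-1}$ on $(r_k,r_{k+1})$ for every integer $k$. Let $G$ be the union of these intervals, so that $\Lambda\subset G$. Define $z$ on each interval by (6). By (7), the hypotheses of Lemma 2.3 hold with $\delta=0$. Hence $\Lambda$ is not sufficient. ∎

**Theorem 3.3** *Let $E=L_p[0,1]$ with $p\ne2$. Then $\Lambda$ is sufficient if and only if it contains a half-line.*

*Proof* Suppose that $\Lambda$ contains no half-line. Choose $0=r_0<r_1<\cdots$ outside $\Lambda$ with $r_k\to\infty$, and put $G=\bigcup_{k\ge0}(r_k,r_{k+1})\supset\Lambda$. Let $e\equiv1$ and $e^*(x)=\int_0^1x$.

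We use oscillating functions of the kind introduced by Opial [14]. Let $\psi$ be the $1$-periodic function equal to $2$ on $[0,1/3)$ and $-1$ on $[1/3,1)$. It has mean zero, and

$$\mu:=\int_0^1|\psi|^{p-1}\mathrm{sgn}\,\psi=(2^{p-1}-2)/3\ne0.$$

Replacing $\psi$ by $-\psi$ if necessary, assume $\mu>0$. For $t\ge1$, put

$$u(t)(\omega)=\psi(t\omega)-\int_0^1\psi(t\omega')\,d\omega'.$$

This is a bounded, norm continuous path in $\ker e^*$. Rapidly oscillating bounded periodic functions converge weakly to their means. Hence, as $t\to\infty$,

$$u(t)\rightharpoonup0,\qquad\|u(t)\|\to\|\psi\|>0,\qquad\int_0^1|u(t)|^{p-1}\mathrm{sgn}\,u(t)\to\mu.$$

Thus there are $t_0\ge1$ and $c>0$ such that, for $t\ge t_0$, we have $\|u(t)\|\ge c$ and the norming functional of $u(t)$ is at least $c$ at $e$. Consequently $\|se+\lambda u(t)\|\ge cs+\lambda\|u(t)\|$ for $s>0$ and $\lambda\ge0$. The norming functional $j$ of $se+\lambda u(t)$ therefore satisfies

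$$s\,j(e)\ge\|se+\lambda u(t)\|-\lambda\|u(t)\|\ge cs.$$

For $s\in(r_k,r_{k+1})$, put $z(s)=\lambda(s)\,u(t_0+1/(s-r_k))$, where $\lambda(s)$ is the unique positive number giving $\|se+z(s)\|=r_{k+1}$. The function $\lambda$ is continuous, and it is at most $2r_{k+1}/c$ on this interval. Hence (a) holds, also for $k=0$. Since $j(e)\ge c$, conditions (b) and (c) hold with $\delta=1$ and a sufficiently large continuous $m$. By Lemma 2.3, $\Lambda$ is not sufficient. ∎

**Remark 3.4** For $\theta>1$, let $\Lambda_\theta=(0,1/2)\setminus\{2^{-\theta^k}:k\ge1\}$. This set is sufficient in finite dimensions. It is sufficient in an infinite dimensional Hilbert space exactly when $\theta>2$, and in $\ell_p$ exactly when $\theta>p/(p-1)$. It is never sufficient in $L_p[0,1]$ with $p\neq2$. In these last spaces, the half-lines of Yu and Peng already account for all sufficient sets of radii.
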